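# On the Learning Coefficient of Binary Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading term of the Bayesian free energy of a hidden Markov model with binary outputs that has more states than the source. A mixture of Bernoulli laws is again Bernoulli, so this model violates the identifiability condition used in the theory of overfitted hidden Markov models. We give its learning coefficient in closed form for all true and fitted orders, every nondegenerate source, and a class of priors that includes the uniform one. The coefficient is first quadratic in the number of surplus states and then follows two different linear laws. The proof transfers an idea from the global solution of Soft $k$-Means: we drop nonnegativity, solve the signed problem, and recover its optimum near the barycenter of a simplex. The exact polynomial rate of the Bayes factor follows.

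## I. Introduction

A hidden Markov model (HMM) with $k$ states and binary outputs has a stochastic transition matrix $T$ and emission probabilities $z\in[0,1]^k$. Put $\theta=(T,z)$, $Z=\operatorname{diag}(z)$, $M_1=Z$ and $M_0=I-Z$. With initial law $\nu$, the likelihood is
$$p_{\nu,\theta}(x_1\cdots x_n)=\nu M_{x_1}T\cdots M_{x_n}T\mathbb 1 .$$
The parameter space $\Theta_k$ has dimension $k^2$.

Suppose one trajectory $X_1^n$ is drawn from an $r$-state source $p_0$. For a prior density $\varphi$, the normalized free energy is
$$\mathcal F_n^{(k)}=\log p_0(X_1^n)-\log\int_{\Theta_k}p_{\nu_\theta,\theta}(X_1^n)\,\varphi(\theta)\,d\theta. \tag{1}$$
It is the cumulative log-loss regret of Bayesian prediction, and its differences in $k$ are log Bayes factors. For $k=r$ it grows like $\frac{k^2}{2}\log n$. For $k>r$ the model is singular, and $k^2/2$ must be replaced by the *learning coefficient* $\lambda$ [2]. Yamazaki and Watanabe [3] gave upper bounds on this coefficient for HMMs in 2005. To our knowledge, its exact value for general $r$ and $k$ has remained open, even for binary outputs.

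Our starting point is a result on clustering. Nie, Chen, Wang and Li [1] solve Soft $k$-Means by discarding the sign constraint on the memberships, which leaves a spectral problem. They then restore the constraint at no cost, by spreading the prototypes and keeping the memberships near the barycenter.

A binary HMM has the same freedom. One state can be replaced by several prototypes, entered with equal probabilities, whose emission probabilities have the correct mean. The resulting transition matrix is strictly positive and has low rank, so small signed perturbations of it remain feasible. We show that these perturbations attain the optimum of the entire signed relaxation.

**Contributions.**

- We determine $\lambda$ for all $k\ge r$, with a remainder $O(\log\log n)$ in (1). No mixing condition is imposed on the fitted parameters.
- We construct strictly positive parameters that attain this value. They lie near singular transition matrices.
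- We obtain the exact polynomial rate of the Bayes factor against each overfitted order.

**Organization.** Section II reviews earlier work. Section III fixes notation and gives the construction. Section IV states the results and outlines the proof. Section V discusses the formula, and Section VI concludes. Full proofs are in the Appendix.

## II. Prior Work

### A. Learning Coefficients

Watanabe's theory [2] expresses $\lambda$ as a real log canonical threshold for independent samples. The singular BIC [6] takes such coefficients as input. For HMMs, upper bounds are given in [3], and the variational free energy is studied in [7].

Aoyagi and Watanabe [4] computed the coefficient of reduced-rank regression. The quadratic minimization in our formula is of the same type as theirs. Hayashi [5] reduced latent Dirichlet allocation to that problem, which is the closest earlier use of a signed model to solve a stochastic one.

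### B. Overfitted HMMs

In overfitted mixtures, surplus components are emptied or merged, depending on the prior [8]. Gassiat and Rousseau [9] and van Havre et al. [10] study the corresponding behavior in HMMs. The passage from distributions to parameters in [9] uses their assumption A4, on second derivatives of the emission density. That assumption fails for Bernoulli emissions, whose second derivative is zero.

Order estimation is treated in [11], [12], and parameter recovery in [13]. These works address different quantities from the coefficient in (1).

### C. Signed Realizations

Allowing negative entries leads to observable operator models [14]. Their close relation to binary HMMs, obtained by diagonalizing a matrix pencil, is used by Schönhuth [15].

Our covering by ellipsoids in Lemma 4 is a real analogue of lattice counting in $p$-adic integration. Related quiver and arc computations for linear networks appear in [16], [17]. The Jensen bound in the proof of Theorem 1 is standard [18].

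## III. Notations and Construction

### A. Notations

We write $h=k-r$. Laws on states are row vectors, and $\mathbb 1$ is the all-ones column. We make two assumptions.

- **(A1)** The source $(T_0,\zeta)$ is stationary. The matrix $T_0$ is invertible and has positive entries, and $0<\zeta_1<\dots<\zeta_r<1$.
- **(A2)** The density $\varphi$ is bounded, and it is continuous and positive in the interior of $\Theta_k$. The initial law $\nu_\theta$ is any measurable function of $\theta$.

Up to relabeling, (A1) holds for almost every stationary source. Assumption (A2) covers all Dirichlet and Beta priors with parameters at least one. We write $Z_0=\operatorname{diag}(\zeta)$, and $\pi$ for the stationary law of $T_0$.

The constants $K,c>0$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $n$ or on the small parameter $\varepsilon$. They may change between occurrences. We put $\Lambda=\log(1/\varepsilon)$. On compact parts of a manifold, "vol" refers to any smooth positive density.

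### B. Construction

> **Algorithm 1: Soft splitting of a state**
>
> **Input:** $(T_0,\zeta)$, an order $k\ge r$, and a small spread $\sigma\ge0$.
>
> 1. Let $G\in\{0,1\}^{k\times r}$ assign state $s$ to the true state $\min(s,r)$.
> 2. Let row $l$ of $F\in\mathbb R^{r\times k}$ be the uniform law on the states assigned to $l$.
> 3. Let the columns $N_1,\dots,N_h$ of $N$ be an orthonormal basis of $\ker F$. Choose $N_h$ with distinct entries on the states $r,\dots,k$.
>
> **Output:** $T_*=GT_0F$, $\ z_*=G\zeta+\sigma N_h$, and $g_*=[G\ \ N]$. If $h=0$, omit $N$.

**Remark 1.** The matrix $N$ plays the role of the eigenvectors of the centering matrix in [1]. We have
$$g_*^{-1}=\begin{bmatrix}F\\N^\top\end{bmatrix},\qquad g_*^{-1}T_*g_*=\operatorname{diag}(T_0,0),\qquad FZ_*G=Z_0 .$$
The point $\theta_*=(T_*,z_*)$ is interior to $\Theta_k$. For small $\sigma>0$, all entries of $z_*$ are distinct.

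## IV. Main Theory

### A. Our Results

**Theorem 1.** *Assume (A1), (A2) and $k\ge r$. Let*
$$\lambda=\frac{r^2+\kappa}{2},\qquad \kappa=\min_{i\in\{0,\dots,h\}}\Big\{i^2+(r-1)(h-i)+\min\big(\tfrac h2,\,h-i\big)\Big\}. \tag{2}$$
*Then*
$$\mathbb E\,\big|\mathcal F_n^{(k)}-\lambda\log n\big|=O(\log\log n).$$

**Remark 2.** Minimizing the two quadratics in (2) gives, with $\rho=\lfloor r/2\rfloor$,
$$\kappa=\begin{cases}h^2,&0\le h\le\rho,\\[2pt] rh-\lfloor r^2/4\rfloor,&\rho\le h\le2\rho,\\[2pt] (r-\tfrac12)h-\lfloor (r-1)^2/4\rfloor,&h\ge2\rho.\end{cases}$$

**Corollary 1.** *For $k>r$, the log Bayes factor of order $r$ against order $k$ is $\frac\kappa2\log n+O_P(\log\log n)$. In particular, it tends to infinity in probability.*

*Proof.* The log Bayes factor is $\mathcal F_n^{(k)}-\mathcal F_n^{(r)}$. Apply Theorem 1 to both terms, and note that $\kappa\ge1/2$ when $h\ge1$. ∎

### B. Proof Sketch

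Theorem 1 follows from two matching volume estimates. Fix a sufficiently large word length $L$, depending only on $k$. Let $\mathcal N(\varepsilon)$ be the set of $\theta\in\Theta_k$ for which some law $\nu$ satisfies
$$\|\nu T-\nu\|\le\varepsilon,\qquad \max_{|w|\le L}|p_{\nu,\theta}(w)-p_0(w)|\le\varepsilon .$$

**Theorem 2 (Relaxed bound).** $\operatorname{vol}\mathcal N(\varepsilon)\lesssim\varepsilon^{2\lambda}\Lambda^K$.

**Theorem 3 (Attainment).** *There are sets $\mathcal S(\varepsilon)$, inside a fixed compact subset of the interior of $\Theta_k$, with $\operatorname{vol}\mathcal S(\varepsilon)\gtrsim\varepsilon^{2\lambda}$ and*
$$\mathrm{KL}(p_0^n\,\|\,p^n_{\nu,\theta})\lesssim1+n\varepsilon^2\quad\text{for all }\theta\in\mathcal S(\varepsilon)\text{ and all }\nu,\ n. \tag{3}$$

For Theorem 2 we discard all sign constraints. Let $\mathcal R$ be the manifold of real tuples $\xi=(\alpha,\beta,T,z)$, with $\alpha$ a row and $\beta$ a column, such that
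$$\alpha\beta=1,\qquad\alpha T=\alpha,\qquad T\beta=\beta .$$
Put $p_\xi(x_1\cdots x_j)=\alpha M_{x_1}T\cdots M_{x_j}T\beta$. Let $\mathcal R(\varepsilon)$ be the set where $\max_{|w|\le L}|p_\xi(w)-p_0(w)|\le\varepsilon$.

**Lemma 1.** *For some compact $\mathcal K\subset\mathcal R$, we have $\operatorname{vol}\mathcal N(\varepsilon)\lesssim\operatorname{vol}(\mathcal K\cap\mathcal R(K\varepsilon))$.*

The relaxed problem has a spectral description. Let $P$ be a rank-$r$ projector, possibly oblique, with range $\mathcal V$ and row space $\mathcal U$. Call $(z,P)$ *simple* if $PZP|_{\mathcal V}$ has real eigenvalues $\omega_1<\dots<\omega_r$. Choose unit left and right eigenvectors $u_l\in\mathcal U$ and $v_l\in\mathcal V$, locally analytically. Define the rows of $B$ and the columns of $C$ by
$$B_l=u_l(Z-\omega_lI),\qquad C_l=(Z-\omega_lI)v_l .$$
Since $B$ vanishes on $\mathcal V$, the product $BD^tC$ is defined for any endomorphism $D$ of $\mathbb R^k/\mathcal V$. Consider the condition
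$$\|BD^tC\|\le\varepsilon\qquad(1\le t\le h). \tag{4}$$
Let $\Omega(\varepsilon)$ be the volume of the triples $(z,P,D)$ that satisfy (4) and $\|\omega-\zeta\|\le\varepsilon$. Here $D$ is bounded, and $(z,P)$ lies in a small neighborhood of a given simple pair with eigenvalues $\zeta$.

**Lemma 2.** *For each $\xi^*\in\mathcal R(0)$ there is such a simple pair for which the part of $\mathcal R(\varepsilon)$ sufficiently near $\xi^*$ has volume $\lesssim\varepsilon^{r(r-1)}\Omega(K\varepsilon)$.*

The density of $(B,C)$ can be singular where emission probabilities coincide. The next lemma shows that a weight on one row and one column accounts for all such coincidences. Over a sufficiently large bounded set of $B\in\mathbb R^{r\times h}$, $C\in\mathbb R^{h\times r}$ and $D\in\mathbb R^{h\times h}$, put
$$W(\varepsilon)=\int\mathbf 1\{(4)\}\,\|B_1\|^{-h/2}\|C_1\|^{-h/2}\,dB\,dC\,dD .$$

**Lemma 3.** *For $h\ge1$ and a sufficiently small neighborhood, $\Omega(\varepsilon)\lesssim\varepsilon^r\Lambda^{2k}W(K\varepsilon)+\varepsilon^{k^2}$.*

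**Lemma 4.** *For $h\ge1$, $W(\varepsilon)\lesssim\varepsilon^\kappa\Lambda^{2h+2}$.*

For Theorem 3 we restore nonnegativity by working near the output of Algorithm 1. The following lemma controls the divergence there.

**Lemma 5.** *Let $\theta\in\Theta_k$ and $g$ be sufficiently close to $\theta_*$ and $g_*$. Suppose that $g\binom{\mathbb 1}{0}=\mathbb 1$ and*
$$g^{-1}Tg=\begin{bmatrix}T_1&0\\0&D\end{bmatrix},\qquad g^{-1}Zg=\begin{bmatrix}Z_1&B\\C&Z_2\end{bmatrix}. \tag{5}$$
*If $\|T_1-T_0\|+\|Z_1-Z_0\|+\|BDC\|+\|BD\|\,\|DC\|\lesssim\varepsilon$, then $\theta$ satisfies the bound in (3).*

## V. Discussions

### A. Comparison with BIC

Table I lists values of (2). For every $r\ge2$, the first surplus state costs only $\frac12\log n$, whereas BIC charges $(r+\frac12)\log n$. The Bayes factor against one surplus state is therefore $n^{1/2+o_P(1)}$, however large the true order is.

**Table I. The learning coefficient $\lambda$.**

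| | $h=0$ | $h=1$ | $h=2$ | $h=3$ | $h=4$ | $h=5$ |
|---|---|---|---|---|---|---|
| $r=1$ | 0.5 | 0.75 | 1 | 1.25 | 1.5 | 1.75 |
| $r=2$ | 2 | 2.5 | 3.5 | 4.25 | 5 | 5.75 |
| $r=3$ | 4.5 | 5 | 6.5 | 7.75 | 9 | 10.25 |
| $r=4$ | 8 | 8.5 | 10 | 12 | 14 | 15.75 |
| $r=6$ | 18 | 18.5 | 20 | 22.5 | 25.5 | 28.5 |

### B. Beyond Emptying and Merging

Emptying the surplus states constrains $rh$ transition probabilities. Merging them with a true state, while $T$ stays invertible, is the case $i=0$ of (2) and costs $(r-\frac12)h$. For $r\ge3$ and $h\ge1$, the choice $i=1$ already beats both.

The index $i$ is the approximate corank of $T$ in our construction. A loss of rank helps because two emissions are always separated by a transition, so (4) has no term with $t=0$.

### C. Scope

We do not determine the coefficient of $\log\log n$, and we do not treat unbounded priors. The binary alphabet matters: we use that a small perturbation of one matrix with distinct real eigenvalues remains diagonalizable. Larger alphabets would require several matrices to commute.

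## VI. Conclusion

We have determined the learning coefficient of binary HMMs for all true and fitted orders under (A1) and (A2). As in Soft $k$-Means, nonnegativity does not change the optimal value. The signed relaxation bounds the volume of well-fitting parameters, and a soft splitting of one state attains the bound.

## Appendix

### A. Theorems

**Proof of Theorem 1.** Restrict the integral in (1) to $\mathcal S(n^{-1/2})$. Jensen's inequality and Theorem 3 give
$$\mathbb E\,\mathcal F_n^{(k)}\le\lambda\log n+O(1). \tag{6}$$

For the other direction, let $\hat p(w)$ be the frequency of $w$ over the starting positions $1,\dots,n-L$. Let $\hat\nu$ be the empirical law of the hidden states at those positions. Given the past and the current hidden state $s$, the word $w$ starts at the current position with probability $p_{e_s^\top,\theta}(w)$.

Apply Azuma's inequality on each residue class modulo $L$, and also to the one-step transitions. Uniformly in $\theta$ and the initial law, this gives
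$$\mathbb P_\theta\Big(\|\hat\nu T-\hat\nu\|+\max_{|w|\le L}|\hat p(w)-p_{\hat\nu,\theta}(w)|>t/\sqrt n\Big)\lesssim e^{-ct^2}. \tag{7}$$

For $t\ge1$, let $E_t=\{\max_{|w|\le L}|\hat p(w)-p_0(w)|\le t/\sqrt n\}$. For the source we have $\|\hat\nu-\pi\|\lesssim\|\hat\nu T_0-\hat\nu\|$, so $\mathbb P_0(E_t^c)\lesssim e^{-ct^2}$. If $\theta\notin\mathcal N((t+j)/\sqrt n)$, then (7) gives $\mathbb P_\theta(E_t)\lesssim e^{-cj^2}$. By Theorem 2,
$$\mathbb E\big[e^{-\mathcal F_n^{(k)}}\mathbf 1_{E_t}\big]=\int\mathbb P_\theta(E_t)\varphi\,d\theta\lesssim\sum_{j\ge0}e^{-cj^2}\operatorname{vol}\mathcal N\Big(\frac{t+j+1}{\sqrt n}\Big)\lesssim t^{2\lambda}n^{-\lambda}\log^Kn .$$
Markov's inequality now gives
$$\mathbb P_0\big(\mathcal F_n^{(k)}<\lambda\log n-K\log\log n-t\big)\lesssim e^{-ct^2}+t^{2\lambda}e^{-t}.$$
Hence $\mathbb E(\lambda\log n-\mathcal F_n^{(k)})_+=O(\log\log n)$. Together with (6), this proves the theorem. ∎

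**Proof of Theorem 2.** Cover $\mathcal K\cap\mathcal R(0)$ by finitely many open neighborhoods on which Lemmas 2 and 3 apply. For small $\varepsilon$, they also cover $\mathcal K\cap\mathcal R(K\varepsilon)$.

If $h\ge1$, Lemmas 1–4 give the bound $\varepsilon^{r(r-1)+r+\kappa}\Lambda^K$. The error term in Lemma 3 is absorbed because $\kappa\le h^2$. If $h=0$, then $\omega$ is a permutation of $z$, so $\Omega(\varepsilon)\lesssim\varepsilon^r$ directly. ∎

**Proof of Theorem 3.** For $h=0$, apply Lemma 5 to an $\varepsilon$-ball around the source. Let $h\ge1$ and $j=h-i$. We construct sets whose volumes have the exponents
$$r^2+i^2+rj\quad(1\le i\le h),\qquad\qquad r^2+i^2+(r-1)j+h/2\quad(0\le i\le h).$$
This suffices, since the first expression is no smaller at $i=0$ than at $i=1$.

*Step 1: coordinates.* Consider pairs $(T,Z)$ with $T\mathbb 1=\mathbb 1$, where $Z$ is an arbitrary matrix near a diagonal matrix with distinct entries. There is a unique $Q$ near $I$ such that $Q\mathbb 1=\mathbb 1$ and $Q^{-1}ZQ$ is diagonal. Its columns are the spectral projections of $\mathbb 1$. The map
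$$\varpi(T,Z)=(Q^{-1}TQ,\ Q^{-1}ZQ)$$
is an analytic retraction onto the pairs with diagonal $Z$. It is therefore locally a submersion. We use it in dimensions $k$ and $r$.

Next, write
$$g=g_*\begin{bmatrix}I&Y\\X&I\end{bmatrix},\qquad T=g\operatorname{diag}(T_1,D)\,g^{-1},\qquad X\mathbb 1=0,\quad T_1\mathbb 1=\mathbb 1 .$$
At $T_*$, the differential of $g_*^{-1}Tg_*$ has blocks $dT_1$, $-T_0\,dY$, $dX\,T_0$ and $dD$. It is injective, and the number of variables is $k(k-1)$. Thus $(T_1,D,X,Y)$ are local coordinates for $T$. Define $Z_1,B,C$ by (5), and put $\eta=\varpi(T_1,Z_1)$.

For a small fixed $\delta$, we take
$$D=\begin{bmatrix}I_j\\E_1\end{bmatrix}D_1\begin{bmatrix}I_j&E_2\end{bmatrix}+\begin{bmatrix}0&0\\0&S\end{bmatrix}, \tag{8}$$
with $\|D_1-\delta I\|\le\delta/2$, $\|E_1\|,\|E_2\|\le\delta$ and $\|S\|\le\varepsilon$. The $i\times i$ matrix $S$ is the Schur complement of $D_1$, so these $D$ have volume $\asymp\varepsilon^{i^2}$.

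*Step 2: spread prototypes.* Take $\sigma>0$ and $i\ge1$, and first allow $Z$ to be a full matrix. Then $(\eta,B,D)$ is a submersion at $\theta_*$. There $B=FZ_*N$ vanishes outside its last column. Impose (8) and
$$\|\eta-(T_0,Z_0)\|\le\varepsilon,\qquad\Big\|B\tbinom{I_j}{E_1}\Big\|\le\varepsilon .$$
This defines a set of volume $\gtrsim\varepsilon^{r^2+i^2+rj}$ near $\theta_*$, on which $\|BD\|\lesssim\varepsilon$.

The image of this set under the submersion $\varpi$ has at least the same order of volume. It lies in $\Theta_k$ because $\theta_*$ is interior. Absorb into $g$ the two conjugations that define $\varpi$ and $\eta$. Lemma 5 then applies to the image.

*Step 3: close prototypes.* Take $\sigma=0$ and keep $Z$ diagonal. Put $f=(z_s-z_r)_{s>r}$. Let $B'$ consist of the first $r-1$ rows of the last $h$ columns of $g$. Let $C'$ consist of the first $r-1$ columns of the last $h$ rows of $g^{-1}$.

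At $\theta_*$ we have $B'=0$ and $C'=0$, and $d\eta=(dT_1,\operatorname{diag}(F\,dz))$. Moreover, $dB'$ is the first $r-1$ rows of $dY$, and $-dC'$ is the first $r-1$ columns of $dX$. Hence $(\eta,f,B',C',D)$ is a submersion. Impose (8) and
$$\|\eta-(T_0,Z_0)\|\le\varepsilon,\qquad\|f\|,\ \Big\|B'\tbinom{I_j}{E_1}\Big\|,\ \big\|[I_j\ \,E_2]\,C'\big\|\le\sqrt\varepsilon .$$
The volume is $\gtrsim\varepsilon^{r^2+i^2+(r-1)j+h/2}$.

Subtracting $z_rI$ from $Z$ does not change $B$ or $C$. Thus $B=O(1)B'+O(\sqrt\varepsilon)$ and $C=C'O(1)+O(\sqrt\varepsilon)$. It follows that $\|BD\|,\|DC\|\lesssim\sqrt\varepsilon$ and $\|BDC\|\lesssim\varepsilon$. Lemma 5 applies after absorbing the conjugation that defines $\eta$. ∎

### B. Technical Lemmas

**Proof of Lemma 1.** Given $\theta$, a real row $\nu$ with $\nu\mathbb 1=1$, and $\beta\in(1,2)^k$, put $\Delta=\operatorname{diag}(\beta)$ and
$$e=\nu T-\nu,\qquad\xi=\big(\nu\Delta^{-1},\ \beta,\ \Delta(T-\mathbb 1e)\Delta^{-1},\ z\big).$$
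With signed entries allowed, $(\theta,\nu,\beta)\mapsto(\xi,e)$ is a diffeomorphism onto an open subset of $\mathcal R\times\{e:e\mathbb 1=0\}$. Its Jacobian is bounded above and below on bounded sets.

If $\theta\in\mathcal N(\varepsilon)$, every $\nu$ within $\varepsilon$ of a witnessing law gives $\|e\|\lesssim\varepsilon$ and a bounded $\xi\in\mathcal R(K\varepsilon)$. Therefore
$$\varepsilon^{k-1}\operatorname{vol}\mathcal N(\varepsilon)\lesssim\varepsilon^{k-1}\operatorname{vol}(\mathcal K\cap\mathcal R(K\varepsilon)).\qquad∎$$

**Proof of Lemma 2.**

*Step 1: transfer of identities.* Call a product $\alpha Y_1\cdots Y_j\beta$, with $Y_t\in\{T,Z,\beta\alpha\}$, *admissible* if no two factors $Z$ are adjacent. It is a polynomial in the numbers $p_\xi(w)$. Indeed, each $\beta\alpha$ splits the product, and $T=(M_0+M_1)T$.

On bounded parts of $\mathcal R(\varepsilon)$, an admissible product is therefore within $O(\varepsilon)$ of its value at $(\pi,\mathbb 1,T_0,\zeta)$. The same holds for linear combinations with bounded coefficients, using the same coefficients on both sides. All lengths used below are bounded in terms of $k$, and this fixes $L$.

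The unital algebra generated by $T_0$ and $T_0Z_0$ contains $T_0^{-1}$, hence $Z_0$, hence every diagonal matrix. The same is true with $Z_0T_0$ in place of $T_0Z_0$. So there are noncommutative polynomials of degree at most $r^2$ with
$$\phi_l(T_0,T_0Z_0)\mathbb 1=e_l,\qquad\pi\,\psi_l(T_0,Z_0T_0)=e_l^\top .$$
Let $V$ have columns $\phi_l(T,TZ)\beta$, and let $U$ have rows $\alpha\psi_l(T,ZT)$. For a product $Y$ without adjacent factors $Z$, the matrix $UYV$ is then within $O(\varepsilon)$ of the value of $Y$ at the source.

*Step 2: separation of the spectrum.* For a small fixed $x$, replace $T$ by
$$T'=T+x(I-\beta\alpha)VU(I-\beta\alpha).$$
This map of $\mathcal R$ is a local diffeomorphism at $\xi^*$. Substituting $T'$ for $T$ preserves admissibility. The image of $\mathcal R(\varepsilon)$ thus matches, within $O(\varepsilon)$, the source with transition matrix $T_0'=T_0+x(I-\mathbb 1\pi)$. This source still satisfies (A1).

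Let $\chi$ be the characteristic polynomial of $T|_{\ker\alpha}$ at $\xi^*$, and let $\chi_0$ be that of $T_0|_{\ker\pi}$. At $\xi^*$,
$$UT^t(I-\beta\alpha)V=T_0^t(I-\mathbb 1\pi)$$
for $t\le2k$, and hence for all $t$ by Cayley–Hamilton. By the matrix determinant lemma, $T'|_{\ker\alpha}$ has characteristic polynomial $\chi(s)\chi_0(s-x)/\chi_0(s)$.

For all but finitely many $x$, the polynomial $\chi_0(s-x)$ is coprime to $\chi\chi_0$. Fix such an $x$. Then $\chi_0$ divides $\chi$, and $\chi_0(s-x)$ and $\chi/\chi_0$ are coprime factors of degrees $r-1$ and $h$. We now drop the primes and choose $U,V$ for the new source.

*Step 3: the projector.* The coprime factorization continues analytically near $\xi^*$. Let $q_\xi$ be the polynomial of least degree that is $1$ modulo the first factor and $0$ modulo the second. Then
$$P=\beta\alpha+q_\xi(T)(I-\beta\alpha)$$
is an analytic rank-$r$ projector that commutes with $T$.

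Put $P_0=\mathbb 1\pi+q_\xi(T_0)(I-\mathbb 1\pi)$, which equals $I$ at $\xi^*$. Step 1, applied to $P^2-P=0$, gives $P_0^2-P_0=O(\varepsilon)$. Hence $P_0=I+O(\varepsilon)$. Step 1 now gives the following identities up to errors $O(\varepsilon)$:
$$UPV=I,\quad UPZPV=Z_0,\quad UPTPV=T_0,\quad\alpha PV=\pi,\quad UP\beta=\mathbb 1, \tag{9}$$
$$UPZ(I-P)T^tZPV=0\qquad(1\le t\le h). \tag{10}$$
So $(z,P)$ is simple and $\omega=\zeta+O(\varepsilon)$. Let $D$ be the map induced by $T$ on $\mathbb R^k/\mathcal V$. By (9), $PV$ and $UP$ are well-conditioned bases of $\mathcal V$ and $\mathcal U$. Thus (10) gives (4) with $K\varepsilon$ in place of $\varepsilon$.

*Step 4: the remaining variables.* Rescale the $v_l$ so that they sum to $\beta$. Let $(a,T_1)$ represent $(\alpha|_{\mathcal V},T|_{\mathcal V})$ in this basis. Then $(z,P,D,\beta,a,T_1)$, with $\beta\in\mathcal V$, are local coordinates on $\mathcal R$. The inverse map reassembles $T$ as a direct sum.

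The pair $(a,T_1)$ ranges over the manifold $a\mathbb 1=1$, $aT_1=a$, $T_1\mathbb 1=\mathbb 1$, of dimension $r(r-1)$. By (9), it lies within $O(\varepsilon)$ of $(\pi,T_0)$. Integrating over it and over $\beta$ proves the lemma. ∎

**Proof of Lemma 3.** Stars denote values at the given simple pair. In this proof, $U$ and $V$ are basis matrices of $\mathcal U$ and $\mathcal V$, and $U^*$ has rows $u_l^*$. Transposition exchanges $B$ and $C$. It therefore suffices to treat, for each index $l_0$, the region where $\|B_{l_0}\|\le\min_l\|C_l\|$.

*Step 1: a partition of the states.* Let $S_l=\{s:z_s^*=\zeta_l\}$, and write $l(s)=l$ for $s\in S_l$. We split $S_l=A_l\sqcup Q_l\sqcup I_l$, with $|Q_l|\le1$, as follows.

- For $l\ne l_0$, let $A_l$ index a column basis of $B^*|_{S_l}$. We have $B^*|_{S_l}=(\zeta_lI-Z_0)U^*|_{S_l}$, and $\zeta_lI-Z_0$ has corank one. Choose $Q_l$ so that $A_l\cup Q_l$ indexes a column basis of $U^*|_{S_l}$.
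- Let $A_{l_0}=\emptyset$. A vector of $\mathcal U^*$ supported in $S_{l_0}$ is a left eigenvector with eigenvalue $\zeta_{l_0}$, so it is a multiple of $u_{l_0}^*$. If a nonzero such vector exists, let $Q_{l_0}$ be one point of its support. Otherwise let $Q_{l_0}=\emptyset$.

Write $\mathcal A,\mathcal Q,\mathcal I$ for the unions over $l$. A vector of $\mathcal U^*$ supported in $\mathcal I$ vanishes on every $S_l$ with $l\ne l_0$, and so it is zero. Hence the coordinates in $\mathcal I$ are linearly independent on $\ker U^*$. In particular, $|\mathcal I|\le h$. Extend them to a coordinate system on $\ker U^*$.

*Step 2: removing the dependence of $C$ on $\mathcal U$.* Fix $U^\circ$ close to $U^*$ with all maximal minors nonzero. The coordinates of Step 1 identify $\mathbb R^k/\mathcal V\cong\ker U^\circ\cong\mathbb R^h$. Define $\omega_l^\circ$, $v_l^\circ$ and $C_l^\circ\in\ker U^\circ$ as before, with $U^\circ$ in place of $U$.

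Both $C$ and $C^\circ$ represent the map $\mathcal V\to\mathbb R^k/\mathcal V$ induced by $Z$, in well-conditioned bases. Applying $P$ to $(Z-\omega_l^\circ I)v_l^\circ=C_l^\circ$ shows that $v_l^\circ$ is within $O(\|C_l^\circ\|)$ of the line through $v_l$. Applying $(I-P)Z$ then gives $\|C_l\|\lesssim\|C_l^\circ\|$. Our region thus lies in the event
$$\mathcal E:\qquad\|B\|,\|C^\circ\|,\|D\|\lesssim1,\qquad\max_{1\le t\le h}\|BD^tC^\circ\|\lesssim\varepsilon,\qquad\|B_{l_0}\|\lesssim\min_l\|C_l^\circ\| .$$

We have $\det(U(Z-z_sI)V)=\det(UV)\prod_l(\omega_l-z_s)$. By Cauchy–Binet and $k>r$, this is a nonzero polynomial in affine charts, also when $U=U^\circ$. On a bounded set, a nonzero polynomial has absolute value below $t$ only on volume $O(t^c)$. After discarding volume $O(\varepsilon^{k^2})$, we may therefore assume that
$$f_s:=|z_s-\omega_{l(s)}|\ge\varepsilon^K,\qquad f_s^\circ:=|z_s-\omega^\circ_{l(s)}|\ge\varepsilon^K\qquad\Big(s\in\bigcup_lS_l\Big).$$

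*Step 3: change of variables.* Fix $z$ and $\mathcal V$, and give each $u_l$ an auxiliary scale in $[1,2]$. The map $(u,\omega)\mapsto u(Z-\omega I)V$ is a submersion at $(u_l,\omega_l)$. Its $u$-derivative reaches every $u_{l'}V$ with $l'\ne l$, and its $\omega$-derivative is $-u_lV$.

The space $\mathcal U$ and the $r$ scales parametrize the product of these $r$ local zero sets. Their volume is thus uniformly comparable to the product of the Leray measures
$$\delta\big(u_l(Z-\omega_lI)V\big)\,du_l\,d\omega_l=\frac{\delta(B_lV)\,dB_l\,d\omega_l}{\prod_s|z_s-\omega_l|}.$$
The factors with $s\notin S_l$ are bounded, and $|B_l(s)|\lesssim|z_s-\omega_l|$. Hence the density of $(B,\omega)$ is at most a constant times
$$\prod_{s\in\bigcup_lS_l}f_s^{-1}\,\mathbf 1\{|B_{l(s)}(s)|\lesssim f_s\}. \tag{11}$$
The transposed argument, with $z$ and $U^\circ$ fixed, replaces $\mathcal V$ by $(C^\circ,\omega^\circ)$. It gives the same bound with $C_l^\circ(s)$ and $f_s^\circ$.

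*Step 4: two averages.* First integrate over $B$, with $z,\mathcal V,D,\omega$ fixed. Substitute $B=R\hat B$. Row $l_0$ of $R$ is $e_{l_0}^\top$, and the other rows are independent and uniform in small balls around the corresponding rows of $I$. This substitution changes the measure and $\mathcal E$ only by constants.

The columns of $\hat B$ indexed by $A_l$ are uniformly independent, because those of $B^*$ are independent. Averaging over $R$ therefore bounds the product of the factors of (11) with $s\in\mathcal A$ by a constant. Drop the other indicators and extend the integral to $\mathbb R^{r\times h}$. It now depends on $\mathcal V$ only through $C^\circ$.

Next change variables from $\mathcal V$ to $(C^\circ,\omega^\circ)$. Substitute
$$(\hat B,C^\circ,D)=(\tilde BH^{-1},\ H\tilde C,\ H\tilde DH^{-1}),$$
where the rows of $H$ are independent and uniform in small balls around the rows of $I_h$. Again $\mathcal E$ changes only by constants. Each $s\in\mathcal I$ uses a different row of $H$. The average of the factors with $s\in\mathcal I$ is therefore, on $\mathcal E$,
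$$\lesssim\prod_{s\in\mathcal I}\|\tilde C_{l(s)}\|^{-1}\lesssim\big(\min_l\|\tilde C_l\|\big)^{-h}\lesssim\sum_l\|\tilde B_{l_0}\|^{-h/2}\|\tilde C_l\|^{-h/2}.$$
The matrix integral is now $O(W(K\varepsilon))$. It remains to bound
$$\int\prod_{s\in\mathcal Q\cup\mathcal I}f_s^{-1}\prod_{s\in\mathcal A\cup\mathcal Q}(f_s^\circ)^{-1}\,dz\,d\omega^\circ\,d\omega .$$
Integrate over $z_s$ for $s\notin\mathcal Q$, then over $\omega^\circ$, then over $z_s$ for $s\in\mathcal Q$. Each variable meets at most one singular factor and contributes $O(\Lambda)$. The last integral, over $\|\omega-\zeta\|\le\varepsilon$, contributes $O(\varepsilon^r)$. ∎

**Proof of Lemma 4.** By Cayley–Hamilton, (4) implies $\|BD^tC\|\le K^t\varepsilon$ for all $t\ge1$. Replace $(D,C)$ by $(DJ,J^{-1}C)$ and average over matrices $J$ near $I$. It suffices to bound the weighted volume of the bounded quadruples $(B,C,D,J)$ with $\|B(DJ)^tDC\|\le K^{t+1}\varepsilon$ for all $t\ge0$.

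For a small constant $\gamma$, put
$$\Gamma_0=\sum_{t\ge0}\gamma^{2t}(DJ)^t\big(DCC^\top D^\top+\varepsilon^2I\big)\big((DJ)^t\big)^\top,\qquad\Gamma_1=CC^\top+J\Gamma_0J^\top+\varepsilon^2I .$$
In the semidefinite order, $\varepsilon^2I\preceq\Gamma_0,\Gamma_1\preceq KI$ and
$$CC^\top\preceq K\Gamma_1,\quad J\Gamma_0J^\top\preceq K\Gamma_1,\quad D\Gamma_1D^\top\preceq K\Gamma_0,\quad B\Gamma_0B^\top\preceq K\varepsilon^2I . \tag{12}$$
These inequalities persist, with a larger $K$, when each $\Gamma$ is replaced by any matrix between $\Gamma$ and $2\Gamma$.

The measure $d\mu=\det(\Gamma)^{-(h+1)/2}d\Gamma$ is invariant under congruence, so every such interval has the same positive $\mu$-measure. By Fubini, $W(\varepsilon)$ is at most a constant times the $\mu\otimes\mu$-integral of the weighted volume of (12).

Let $a_m^2$ and $b_m^2$ be the eigenvalues of $\Gamma_1$ and $\Gamma_0$, in decreasing order. The eigenvalue Jacobian for real symmetric matrices is $\prod_{m<m'}(a_m^2-a_{m'}^2)$ [19, Theorem 3.2.17]. After integrating out the eigenvectors,
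$$d\mu(\Gamma_1)\lesssim\prod_{m<m'}\frac{a_m}{a_{m'}}\prod_m\frac{da_m}{a_m},$$
and likewise for $\Gamma_0$. In the eigenbases, (12) gives
$$|C_{ml}|\lesssim a_m,\quad|B_{lm}|\lesssim\frac{\varepsilon}{b_m},\quad|D_{mm'}|\lesssim\min\Big(1,\frac{b_m}{a_{m'}}\Big),\quad|J_{mm'}|\lesssim\min\Big(1,\frac{a_m}{b_{m'}}\Big).$$

For $\tau\in[0,\Lambda]$, let $x(\tau)=\#\{m:a_m>e^{-\tau}\}$ and $y(\tau)=\#\{m:b_m>e^{-\tau}\}$. Each factor in the table is $\lesssim\exp(-\int_0^\Lambda\phi\,d\tau)$. The two weighted factors carry an extra $\Lambda$.

| Factor | $\phi$ |
|---|---|
| volume of $D$ | $x(h-y)$ |
| volume of $J$ | $y(h-x)$ |
| the two eigenvalue Jacobians | $-x(h-x)-y(h-y)$ |
| unweighted columns of $C$ and rows of $B$ | $(r-1)(h-x+y)$ |
| weighted column $C_1$ | $\min(h/2,\,h-x)$ |
| weighted row $B_1$ | $\min(h/2,\,y)$ |

To check the entry for $C_1$, note that the shell $\|C_1\|\asymp e^{-s}$, with $s\le\Lambda$, contributes
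$$\lesssim e^{hs/2}\prod_m\min(e^{-s},a_m)\asymp\exp\Big(-\frac{hs}2-\int_s^\Lambda(h-x)\,d\tau\Big).$$
There are $O(\Lambda)$ such shells, and the smaller ones contribute $O(\varepsilon^{h/2})$ in total. The calculation for $B_1$ is the same, with $\tau$ replaced by $\Lambda-\tau$.

With $i=x-y$, the entries of the table sum to at least
$$i^2+(r-1)(h-i)+\min(h/2,\,h-i).$$
This is at least $\kappa$, since a negative $i$ gives more than $i=0$. The remaining integral over $\log a_m$ and $\log b_m$ contributes $O(\Lambda^{2h})$. ∎

**Proof of Lemma 5.** The entries of $T$, $z$ and $\mathbb 1-z$ are bounded below. Changing the initial law therefore changes every likelihood by a bounded factor. We may use $\nu=(\pi,0)g^{-1}$, which is a positive probability vector close to $\pi F$.

Multiply the predictive law of the hidden state on the right by $g$, and write the result as $(a_t,b_t)$. These vectors are bounded and satisfy $a_t\mathbb 1=1$. Let $s_t\ge c$ be the predictive probability of the next symbol. If that symbol is $1$, then
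$$a_{t+1}=(a_tZ_1+b_tC)T_1/s_t,\qquad b_{t+1}=(a_tB+b_tZ_2)D/s_t .$$
If it is $0$, replace $(Z_1,B,C,Z_2)$ by $(I-Z_1,-B,-C,I-Z_2)$.

Since $b_0=0$ and $D$ is small, induction gives $\|b_t\|\lesssim\|BD\|$. Hence
$$\|b_tC\|\lesssim\|BDC\|+\|BD\|\,\|DC\|\lesssim\varepsilon .$$
Thus $a_{t+1}$ is the normalization of $a_tA+O(\varepsilon)$, where $A$ is one of the positive matrices $Z_0T_0$ and $(I-Z_0)T_0$. By induction, the entries of $a_t$ stay bounded below.

A positive matrix contracts Hilbert's projective metric by a factor strictly below one [20]. The distance $d_t$ in that metric between $a_t$ and the filter of the source therefore satisfies $d_0=0$ and $d_{t+1}\le(1-c)d_t+O(\varepsilon)$. So $d_t=O(\varepsilon)$.

The two predictive probabilities thus differ by $O(\varepsilon)$ after every history, and both are bounded away from $0$ and $1$. Each step contributes $O(\varepsilon^2)$ to the divergence, and the chain rule gives (3). ∎
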